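# Near-Minimax Cooperative Bandits on Every Network against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that face a common adversarial bandit can lower their regret by sharing observations, but observations from distant agents arrive late. We determine the cost of this delay when the adversary reacts to the agents. Suppose there are $K$ arms and $T$ rounds, and the adversary sees each action $\lambda$ rounds after it is taken. Let $\gamma_m$ be the smallest integer $\gamma\ge1$ such that at least $K/\gamma$ agents lie within distance $\gamma\lambda$ of agent $m$. We prove that the minimax regret of $m$ is $\sqrt{\gamma_mT}$ up to a factor $O(\sqrt{\ln K})$, on every network with arbitrary edge delays. One protocol attains this rate for all agents at once. The result holds at every horizon for a fully adaptive adversary ($\lambda=1$), and beyond an explicit horizon for every other lag. On a long line of agents the adaptive rate is $K^{1/4}\sqrt T$, and it falls to $\sqrt T$ as the lag grows to $K$.

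## I. Introduction and Related Work

Cooperative bandits model a group of learners that choose among the same actions and exchange what they observe [1], [2]. Performance is measured by *individual regret*, the excess loss of each agent over the best fixed arm. Up to logarithms, an isolated agent has regret $\sqrt{KT}$, while $M$ agents that communicate instantly have regret $\sqrt{(1+K/M)T}$. A network lies between these extremes: listening to more distant agents provides more samples, but the samples are older.

The standard analyses of this trade-off [2]–[4] assume an *oblivious* adversary, which fixes all losses in advance. In routing, pricing and channel selection, however, the losses respond to past actions. Our question is how small each agent's regret can be against such an *adaptive* adversary, and whether all agents can reach their own optimum together.

Cesa-Bianchi et al. [2] bound the regret averaged over agents by $\tilde O(\sqrt{(r+1+K\alpha_r/M)T})$, where $\alpha_r$ is the independence number of the $r$-th power of the graph. This gives $\tilde O(K^{1/4}\sqrt T)$ on large connected graphs. Bar-On and Mansour [3] obtain individual regret $\tilde O(\sqrt{(1+K/|\mathcal N(m)|)T})$ for $T\ge K^2\ln K$, where $\mathcal N(m)$ is the closed neighborhood of $m$. On bounded-degree graphs this is the rate of an isolated agent. Yi and Vojnović [4] allow a common delay $d$ on all edges. They ask for the optimal joint dependence on $K$ and $d$, and for the effect of unequal delays on individual regret. Nearly tight bounds are known in two related models: agent-specific losses with gossip communication [5], and stochastic losses [6].

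Lower bounds are a particular obstacle. The usual argument for delayed feedback repeats each loss vector until its feedback arrives [7]. Here an agent sees its own loss immediately, so it can find a good arm and profit from the repetition. The lower bound in [4] has a degree term, which concerns messages that are not relayed, and a delay term, obtained by comparison with a learner whose feedback is all late. Neither argument covers agents that relay messages and use their own observations at once.

This paper makes three contributions.

1. We prove a lower bound for every agent of every network. It shows that $K^{1/4}\sqrt T$ is unavoidable on a line against an adaptive adversary.
2. We give one protocol that matches the lower bound within $O(\sqrt{\ln K})$ for all agents simultaneously. It implies the rates of [2] and [3] against a stronger adversary, and improves [3] polynomially on large connected graphs of bounded degree.
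3. We extend both bounds to an adversary that reacts with lag $\lambda$. At long horizons, communication delays matter only through their ratio to $\lambda$.

Several ingredients come from earlier work. Samples are pooled within cliques of a power graph, as Lidard et al. [8] do for $Q$-learning, and the groups are built around centers, as in [3]. We use implicit exploration [9] and interleaved copies of a learner [7]. Drawing two experts to obtain a negative variance term appears in [10], [11], where the learner may query several experts per round. The lower bound plants a good arm, as in [12]. Adversaries with delayed observations have been studied in coding theory [13]. To our knowledge, the multiscale allocation of samples and the lower-bound adversary are new.

## II. Mathematical Preliminaries

There are $M$ agents on an undirected graph $G$ whose edges have positive integer delays. Let $d(u,m)$ be the shortest-path distance and let $B(m,r)=\{u:d(u,m)\le r\}$. The power graph $G_r$ joins agents at distance at most $r$.

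In round $t\in[T]$ the adversary chooses $\ell_t\in[0,1]^K$, where $K\ge2$. Each agent $m$ plays an arm $a_{m,t}$ and observes $\ell_t(a_{m,t})$. Messages may be relayed. Thus, in a *protocol*, $a_{m,t}$ is a function of the agents' random seeds and of the observations $(a_{u,s},\ell_s(a_{u,s}))$ with $s+d(u,m)<t$. The lower bound allows shared seeds, while the algorithm uses only private coins.

**Definition 1** (Lag). An adversary has lag $\lambda\in\{1,2,\dots\}$ if $\ell_t$ is a function of its own random seed and of all actions in rounds up to $t-\lambda$.

Lag $1$ is the usual adaptive adversary. An adversary with lag $\lambda$ also has every smaller lag, and an oblivious adversary has every lag. The agents know $G$, $K$, $T$ and $\lambda$. The regret of agent $m$ is
$$\mathrm{Regret}_m=\sum_{t=1}^T\ell_t(a_{m,t})-L^*,\qquad L^*=\min_{a}\sum_{t=1}^T\ell_t(a).$$

**Definition 2** (Critical scale). For $k\in[K]$, let
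$$\gamma_m(k)=\min\{\gamma\in\{1,2,\dots\}:\ \gamma\,|B(m,\gamma\lambda)|\ge k\},$$
and write $\gamma_m=\gamma_m(K)$. Note that $1\le\gamma_m\le K$.

For a set $I$ of rounds, let $L_I=\sum_{t\in I}\ell_t$. For a distribution $p$ on arms, $\mathrm{Var}_p(L)$ is the variance of $L(a)$ when $a\sim p$.

## III. Cooperative Bandits with Multiscale Communication

### A. Algorithm

The *scales* are the numbers $g\in\{1,2,4,\dots,2^{\lceil\log_2K\rceil}\}$. At each scale, some of the agents are grouped into cliques, and each clique runs its own learner.

**Definition 3** (Cliques at scale $g$). Choose a maximal subset of $\{m:\gamma_m\le g\}$ whose pairwise distances exceed $4g\lambda$, and call its elements centers. Every agent within distance $4g\lambda$ of a center joins a nearest center. The resulting groups are disjoint cliques of $G_{8g\lambda}$.

Let $\mathcal G_m$ be the set of scales at which $m$ belongs to a clique. By maximality, it contains every scale $g\ge\gamma_m$. Agent $m$ divides its time among these scales according to
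$$w_{m,g}=\frac{1/g}{\sum_{g'\in\mathcal G_m}1/g'},\qquad g\in\mathcal G_m .$$

Time is cut into *blocks* of $\lambda$ rounds. At scale $g$, blocks are grouped into *epochs* $I_1,I_2,\dots$ of $8g$ blocks each. The last block and the last epoch may be shorter. Set
$$\eta_g=\min\left\{\sqrt{\frac{\ln K}{128\,gT}},\ \frac1{1024\,g\lambda}\right\},\qquad \kappa_g=64g\eta_g\le\frac1{16\lambda}.$$

Fix a clique $\mathcal C$ at scale $g$. During epoch $j$ it uses the distribution
$$p_j(a)\propto\exp\Big(-\eta_g\sum_{i<j,\ i\equiv j\ (\mathrm{mod}\ 2)}\hat L_i(a)\Big),\qquad \hat L_i=\sum_{t\in I_i}\hat\ell_t. \tag{1}$$
To define $\hat\ell_t$, let $O_t(a)$ indicate that in round $t$ some member of $\mathcal C$ explores at scale $g$ and draws arm $a$ (see Algorithm 1). For $t\in I_j$, put
$$\hat\ell_t(a)=\frac{\ell_t(a)O_t(a)}{q_j(a)+\eta_g},\qquad q_j(a)=1-\prod_{u\in\mathcal C}\Big(1-\frac{w_{u,g}\,p_j(a)}2\Big).$$

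Equation (1) uses only epochs up to $j-2$. The clique has diameter at most $8g\lambda$, so these observations reach all members before epoch $j$ begins. Every member can therefore compute $p_j$. For a fixed agent, we write $p^g_b$ for the distribution of its scale-$g$ clique during block $b$.

**Algorithm 1** (for agent $m$, in each block $b$).

1. Draw $g\sim w_m$, and draw two arms $A,A'$ independently from $p_b^g$. Set $z\leftarrow0$.
2. In each round $t$ of the block, do exactly one of the following.
   - With probability $1/2$, *explore*. Draw a fresh scale $g'\sim w_m$ and play a fresh arm $a\sim p_b^{g'}$. Send $\langle t,g',a,\ell_t(a)\rangle$ to the agent's clique at scale $g'$.
   - With probability $(1+z)/4$, play $A$ and set $z\leftarrow z-4\kappa_g\ell_t(A)/(1+z)$.
   - With probability $(1-z)/4$, play $A'$ and set $z\leftarrow z+4\kappa_g\ell_t(A')/(1-z)$.
3. Throughout, relay the messages of other agents along shortest paths.

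While $|z|\le1/2$, an update changes $z$ by at most $8\kappa_g\le1/(2\lambda)$. Hence $|z|\le1/2$ throughout the block, and the probabilities are valid.

### B. Proof of the upper bound

Lemmas 1 and 2 show that each clique receives enough samples without taking too much of any agent's time. Lemma 3 bounds the regret of a clique up to a variance term caused by the delay. Lemma 4 shows that each agent cancels this term using its own observations.

**Lemma 1** (Regularity of the critical scale).

(a) If $d(u,m)\le i\lambda$ for an integer $i\ge0$, then $\gamma_u\le\gamma_m+i$.

(b) For every $m$, $\ \sum_{u\in B(m,2\gamma_m\lambda)}\gamma_u\ge K/2$.

*Proof.* Part (a) follows from $B(u,(\gamma_m+i)\lambda)\supseteq B(m,\gamma_m\lambda)$.

For (b), use induction on $\gamma_m$. If every $u\in B(m,\gamma_m\lambda)$ has $\gamma_u\ge\gamma_m/2$, the sum is at least $\gamma_m|B(m,\gamma_m\lambda)|/2\ge K/2$. This covers $\gamma_m=1$. Otherwise some $u\in B(m,\gamma_m\lambda)$ has $\gamma_u<\gamma_m/2$. Then $B(u,2\gamma_u\lambda)\subseteq B(m,2\gamma_m\lambda)$, and the induction hypothesis for $u$ applies. ∎

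**Lemma 2** (Supply and cost of samples). Every clique $\mathcal C$ at scale $g$ satisfies
$$\sum_{u\in\mathcal C}w_{u,g}\ge \frac K{20g}.$$
Every agent $m$ satisfies
$$\sum_{g\in\mathcal G_m}w_{m,g}\sqrt g\le5\sqrt{\gamma_m},\qquad \sum_{g\in\mathcal G_m}w_{m,g}\,g\le9\gamma_m\ln K .$$

*Proof.* Let $g_0=\min\mathcal G_m$. Since $\mathcal G_m$ contains every scale that is at least $\gamma_m$, we have $g_0<2\gamma_m$. Agent $m$ is within distance $4g_0\lambda$ of a center whose critical scale is at most $g_0$, so Lemma 1(a) gives $\gamma_m\le5g_0$. The normalizer of $w_m$ lies between $1/g_0$ and $2/g_0$. Therefore
$$\frac{\gamma_m}{10g}\le w_{m,g}\le\frac{g_0}g. \tag{2}$$

Centers are more than $4g\lambda$ apart, so the clique with center $v$ contains $B(v,2g\lambda)\supseteq B(v,2\gamma_v\lambda)$. Lemma 1(b) and the left side of (2) give the first claim.

The right side of (2) gives
$$\sum_g w_{m,g}\sqrt g\le\frac{\sqrt{g_0}}{1-2^{-1/2}}\le5\sqrt{\gamma_m},\qquad \sum_gw_{m,g}\,g\le g_0(\log_2K+2)\le9\gamma_m\ln K.\qquad∎$$

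Let $\mathcal F_t$ be generated by the adversary's seed and all draws made in rounds up to $t$. Step 1 of Algorithm 1 belongs to the first round of its block. Then $\ell_t$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E[O_t(a)\mid\mathcal F_{t-1}]=q_j(a)$ for $t\in I_j$.

**Lemma 3** (Clique regret). For every clique at scale $g$, with sums taken over all blocks,
$$\mathbb E\Big[\sum_b\langle p^g_b,L_b\rangle-L^*\Big]\le\frac{3\ln K}{\eta_g}+369\,\eta_g\,gT+\frac{\kappa_g}4\,\mathbb E\sum_b\mathrm{Var}_{p_b^g}(L_b).$$

*Proof.* Write $\eta=\eta_g$ and $L_j=L_{I_j}$. Note that $\eta|I_j|\le1$.

*Observation probabilities.* Let $x=Kp_j(a)/(40g)$. Lemma 2 gives $q_j(a)\ge1-e^{-x}\ge x/(1+x)$. Hence
$$\sum_a\frac{p_j(a)}{q_j(a)}\le\sum_a\Big(p_j(a)+\frac{40g}K\Big)\le41g. \tag{3}$$

*Exponential weights.* Let $\mu_j=\langle p_j,L_j\rangle$. Since $\hat L_j\ge0$, we have $\eta(\hat L_j(a)-\mu_j)\ge-1$. The inequality $e^{-y}\le1-y+y^2$ for $y\ge-1$ gives
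$$\ln\sum_ap_j(a)e^{-\eta\hat L_j(a)}\le-\eta\langle p_j,\hat L_j\rangle+\eta^2\sum_ap_j(a)\big(\hat L_j(a)-\mu_j\big)^2 .$$
Over the epochs of one parity, the left sides telescope to at least $-\ln K-\eta\sum_j\hat L_j(a^*)$, for every arm $a^*$. Add the two parities and use $(x+y)^2\le2x^2+2y^2$ to obtain
$$\sum_j\big(\langle p_j,\hat L_j\rangle-\hat L_j(a^*)\big)\le\frac{2\ln K}\eta+2\eta\sum_j\Big(\mathrm{Var}_{p_j}(L_j)+\big\langle p_j,(\hat L_j-L_j)^2\big\rangle\Big). \tag{4}$$
This holds on every sample path, so we may take $a^*$ to be the best arm in hindsight.

*Estimation error.* Condition on the history before epoch $j$, which fixes $p_j$ and $q=q_j(a)$. We have
$$\hat L_j(a)-L_j(a)=\sum_{t\in I_j}\frac{\ell_t(a)(O_t(a)-q)}{q+\eta}-\frac{\eta}{q+\eta}L_j(a).$$
The first term is a sum of martingale differences with second moment at most $|I_j|/q$. The subtracted term is nonnegative and at most $\min\{|I_j|,\eta|I_j|/q\}$, so its square is at most $\eta|I_j|^2/q\le|I_j|/q$. With (3), this yields
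$$\mathbb E\langle p_j,L_j-\hat L_j\rangle\le41\eta g|I_j|,\qquad \mathbb E\big\langle p_j,(\hat L_j-L_j)^2\big\rangle\le164g|I_j|. \tag{5}$$

*The comparator.* Following [9], let $y=\eta\ell_t(a)O_t(a)/q$. Then $\eta\hat\ell_t(a)\le y/(1+y)\le\ln(1+y)$, so
$$\mathbb E\big[e^{\eta\hat\ell_t(a)}\mid\mathcal F_{t-1}\big]\le1+\eta\ell_t(a)\le e^{\eta\ell_t(a)}.$$
Thus $\mathbb E\exp\big(\eta\sum_t(\hat\ell_t(a)-\ell_t(a))\big)\le1$ for each arm. Summing over arms and applying Jensen's inequality gives
$$\mathbb E\max_a\sum_t\big(\hat\ell_t(a)-\ell_t(a)\big)\le\frac{\ln K}\eta. \tag{6}$$

Combining (4)–(6), the left side of the lemma is at most
$$\frac{3\ln K}{\eta}+(41+328)\eta gT+2\eta\,\mathbb E\sum_j\mathrm{Var}_{p_j}(L_j).$$
An epoch has at most $8g$ blocks, so Cauchy–Schwarz gives $\mathrm{Var}_{p_j}(L_j)\le8g\sum_{b\subseteq I_j}\mathrm{Var}_{p_j}(L_b)$. Since $16\eta g=\kappa_g/4$, the lemma follows. ∎

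The next lemma is the only step of the upper bound that restricts the adversary.

**Lemma 4** (Gain within a block). If block $b$ starts in round $t_0+1$ and the adversary has lag $\lambda$, then
$$\mathbb E\Big[\sum_{t\in b}\ell_t(a_{m,t})\ \Big|\ \mathcal F_{t_0}\Big]\le\sum_{g\in\mathcal G_m}w_{m,g}\Big(\langle p^g_b,L_b\rangle-\frac{\kappa_g}4\mathrm{Var}_{p_b^g}(L_b)+\frac{\kappa_g|b|}8\Big).$$

*Proof.* Every $t\in b$ satisfies $t-\lambda\le t_0$. Conditioning on $\mathcal F_{t_0}$ therefore fixes all loss vectors of the block. It also fixes all the distributions $p_b^g$. Exploration rounds contribute $\frac12\sum_gw_{m,g}\langle p_b^g,L_b\rangle$ to the expected loss.

Now condition also on $g,A,A'$, and let $\delta_t=\ell_t(A)-\ell_t(A')$. Let $z_t$ be the value of $z$ at the start of round $t$. Given the past, the update in round $t$ has mean $-\kappa_g\delta_t$. Hence $\mathbb Ez_t=-\kappa_g\sum_{s\in b,\,s<t}\delta_s$. The remaining rounds contribute
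$$\sum_{t\in b}\frac{\ell_t(A)+\ell_t(A')+\delta_t\,\mathbb Ez_t}4=\frac{L_b(A)+L_b(A')}4-\frac{\kappa_g}8\Big(\big(L_b(A)-L_b(A')\big)^2-\sum_{t\in b}\delta_t^2\Big).$$
We have $\delta_t^2\le1$. Over the independent draws of $A$ and $A'$, the mean of $(L_b(A)-L_b(A'))^2$ is $2\mathrm{Var}_{p_b^g}(L_b)$. Averaging over $A$, $A'$ and $g$ completes the proof. ∎

**Theorem 1** (Simultaneous regret bound). There is an absolute constant $c$ such that, against every adversary with lag $\lambda$, Algorithm 1 gives every agent $m$
$$\mathbb E\,\mathrm{Regret}_m\le c\sqrt{\gamma_mT\ln K}+c\,\gamma_m\lambda\ln^2K .$$
For $\lambda=1$, the second term can be omitted.

*Proof.* Sum Lemma 4 over blocks. Since the weights $w_{m,g}$ sum to one, $\mathbb E\,\mathrm{Regret}_m\le\sum_gw_{m,g}\rho_g$, where
$$\rho_g=\mathbb E\Big[\sum_b\Big(\langle p_b^g,L_b\rangle-\frac{\kappa_g}4\mathrm{Var}_{p_b^g}(L_b)\Big)-L^*\Big]+\frac{\kappa_gT}8 .$$
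The variance terms cancel against those in Lemma 3, leaving
$$\rho_g\le\frac{3\ln K}{\eta_g}+377\eta_g\,gT\le68\sqrt{gT\ln K}+3072\,g\lambda\ln K .$$
Lemma 2 now gives the first claim.

The definition of $\rho_g$ also gives $\rho_g\le2T$. Since $\min\{2T,\,3072g\ln K\}\le79\sqrt{gT\ln K}$, for $\lambda=1$ we obtain $\rho_g\le147\sqrt{gT\ln K}$. Lemma 2 then gives the second claim. ∎

**Remark 1** (The role of several scales). A poorly connected agent needs a slow learner, and it may need well-connected agents to sample for that learner. The slow learner's regret is larger than those agents can afford. By (2), agent $m$ gives scale $g$ a fraction of order $\gamma_m/g$ of its time. Ignoring logarithms, this costs about $\sqrt{\gamma_mT}\sqrt{\gamma_m/g}$, which is summable over scales.

**Remark 2** (Comparison with earlier bounds). Take unit delays and $\lambda=1$. Then $\gamma_m\le\lceil K/|\mathcal N(m)|\rceil$, which gives the rate of [3] with no condition on $T$. Also, $\gamma_m\le r+\lceil K/|B(m,r)|\rceil$ for every $r$, and the Caro–Wei inequality states that $\sum_m1/|B(m,r)|\le\alpha_r$. The average of $\gamma_m$ is therefore at most $r+1+K\alpha_r/M$. By Jensen's inequality, Theorem 1 gives the rate of [2] for the best $r$.

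### C. Proof of the lower bound

The adversary repeats each arm's loss, but replaces it once it has been seen by an agent close enough to report it to $m$ in time. To compensate for its lag, it interleaves $\lambda$ such sequences.

Fix a protocol, an agent $m$ and an integer $h\ge1$. Cut time into *periods* of $h\lambda$ rounds. Call a pair $(u,t)$ *visible* if
$$t+d(u,m)\le h\lambda\lceil t/(h\lambda)\rceil .$$
Every pair $(m,t)$ is visible, and every visible pair has $u\in B(m,h\lambda)$.

**Definition 4** (Refreshing adversary). Each arm $a$ has a tape of bits $\xi_{a,1},\xi_{a,2},\dots$. All bits are independent, with means $\mu(a,i)$. In round $t$, the loss $\ell_t(a)$ is the next unused bit on the tape of $a$ if

- $t$ is among the first $\lambda$ rounds of its period, or
- some visible pair $(u,t-\lambda)$ played $a$.

Otherwise $\ell_t(a)=\ell_{t-\lambda}(a)$.

This adversary has lag $\lambda$. Let $J_t(a)$ be the tape position that supplies $\ell_t(a)$. Let $\mathcal H_t$ consist of the agents' seeds, all actions and loss vectors of earlier periods, and the actions and observed losses of visible pairs in the current period before round $t$.

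**Lemma 5** (Current losses are hidden). The history $\mathcal H_t$ determines $a_{m,t}$ and every $J_t(a)$. Moreover,
$$\mathbb E[\ell_t(a)\mid\mathcal H_t]=\mu(a,J_t(a)).$$

*Proof.* Suppose $(u,t)$ is visible and $u$ can use, in round $t$, the observation of a pair $(v,s)$ from the same period. Then
$$s+d(v,m)\le s+d(v,u)+d(u,m)<t+d(u,m),$$
so $(v,s)$ is visible too. Hence $\mathcal H_t$ determines all visible actions of round $t$. It also determines the positions $J_t(a)$, which depend only on earlier visible actions.

We can therefore generate $\mathcal H_1,\mathcal H_2,\dots$ by uncovering bits one at a time. In each round, uncover the bits observed by visible pairs. At the end of a period, uncover all bits used in it; together with the seeds and the earlier history, these determine all its remaining actions. The position uncovered next always depends only on the seeds and the bits already uncovered. By independence, the covered bits keep their original law.

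It remains to check that bit $J_t(a)$ is still covered at the start of round $t$. It was first used in the current period, in some round $t-i\lambda$ with $i\ge0$. Its only earlier uses were in rounds $t-i\lambda,\dots,t-\lambda$. Had a visible pair played $a$ in one of these rounds, the bit would have been replaced. ∎

**Theorem 2** (Lower bound for every agent). For every protocol, agent $m$ and $k\in[K]$, there are an adversary with lag $\lambda$ and a fixed arm $a^*$ such that
$$\mathbb E\,\mathrm{Regret}_m\ge\mathbb E\sum_{t=1}^T\big(\ell_t(a_{m,t})-\ell_t(a^*)\big)\ge\frac1{200}\min\left\{\frac T{\sqrt\lambda},\ \sqrt{\gamma_m(k)\,T\ln\frac{2K}k}\right\}.$$

*Proof.* Write $\gamma=\gamma_m(k)$. Use the refreshing adversary with $h=\max\{1,\gamma-1\}\ge\gamma/2$, and set
$$n=\lambda\Big\lceil\frac T{h\lambda}\Big\rceil+\Big\lfloor\frac{4T}h\Big\rfloor\le\lambda+\frac{10T}\gamma. \tag{7}$$
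Let $F_a$ be the event that arm $a$ uses more than $n$ bits or that agent $m$ plays $a$ more than $T/2$ times.

*Few of these events occur.* If $\gamma=1$, each arm uses $T\le n$ bits. If $\gamma\ge2$, the minimality of $\gamma$ gives $h|B(m,h\lambda)|<k$, so there are fewer than $kT/h$ visible pairs. An arm uses at most $\lambda\lceil T/(h\lambda)\rceil$ bits at the starts of periods, and at most one more for each visible play. An arm that uses more than $n$ bits therefore has more than $4T/h$ visible plays. Fewer than $k/4$ arms can do so.

In addition, $m$ plays at most one arm more than $T/2$ times. So on every sample path, at most $\lceil k/4\rceil$ of the events $F_a$ occur.

Let $\mathbb P_0$ be the law under which all bits are fair. By the count above, some arm $a^*$ satisfies
$$\mathbb P_0(F_{a^*})\le\theta:=\frac{\lceil k/4\rceil}K\le\min\Big\{\frac12,\frac kK\Big\}.$$

*Planting the good arm.* Let
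$$\varepsilon=\min\Big\{\frac12,\sqrt{\frac{\ln(1/\theta)}{8n}}\Big\}.$$
Under the law $\mathbb P$, the first $n$ bits of arm $a^*$ have mean $1/2-\varepsilon$, and all other bits are fair. The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ has second moment $(1+4\varepsilon^2)^n\le\theta^{-1/2}$ under $\mathbb P_0$. Cauchy–Schwarz gives
$$\mathbb P(F_{a^*})\le\theta^{1/4}\le2^{-1/4}.$$

Outside $F_{a^*}$, we have $J_t(a^*)\le n$ in every round, and $a_{m,t}\ne a^*$ in at least $T/2$ rounds. Lemma 5, applied under $\mathbb P$, now yields
$$\mathbb E\sum_t\big(\ell_t(a_{m,t})-\ell_t(a^*)\big)=\varepsilon\sum_t\mathbb P\big(a_{m,t}\ne a^*,\ J_t(a^*)\le n\big)\ge\frac{\varepsilon T}2\big(1-2^{-1/4}\big)\ge\frac{\varepsilon T}{13}.$$
Finally, (7) gives $n\le11\max\{\lambda,T/\gamma\}$, and $\ln(1/\theta)\ge\max\{\ln2,\frac12\ln(2K/k)\}$. Substituting these bounds into $\varepsilon$ proves the theorem. ∎

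Taking $k=K$ and combining the two theorems gives the main result.

**Corollary 1** (Minimax individual regret). Suppose that $\lambda=1$ or $T\ge\gamma_m\lambda^2\ln^3K$. There are absolute constants $c_1,c_2>0$ such that
$$c_1\min\{T,\sqrt{\gamma_mT}\}\ \le\ \inf_{\text{protocols}}\ \sup_{\text{lag-}\lambda\text{ adversaries}}\mathbb E\,\mathrm{Regret}_m\ \le\ c_2\min\{T,\sqrt{\gamma_mT\ln K}\}.$$
Algorithm 1 attains the upper bound for all such agents at once.

**Remark 3** (Little conflict between agents). Theorem 2 applies even when every other agent acts solely to help $m$. In the range of Corollary 1, such help improves on the guarantee of Algorithm 1 by a factor of at most $O(\sqrt{\ln K})$.

## IV. Example Networks

The table evaluates Definition 2 by counting the agents in a ball. Edges have unit delay unless stated otherwise. Constants may depend on the grid dimension and on the expander's degree and expansion.

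| Network | Order of $\gamma_m$ |
|---|---|
| Line | $1+K/M+\sqrt{K/\lambda}$ |
| $D$-dimensional grid with equal sides, $M\ge K$ | $1+(K/\lambda^D)^{1/(D+1)}$ |
| Bounded-degree expander, $M\ge K$ | $1+(\ln K)/\lambda$ |
| Complete graph with edge delay $d$, $M\ge K$ | $\min\{K,\lceil d/\lambda\rceil\}$ |
| Line attached to a $K$-clique, $m$ at distance $r$ from the clique | $1+\min\{r/\lambda,\sqrt{K/\lambda}\}$ |

### A. The line

Every connected graph with unit delays has $|B(m,r)|\ge\min\{r+1,M\}$, so the line is the worst case up to constants. For $\lambda=1$ and $M,T\ge\sqrt K$, each of its agents has minimax regret $\tilde\Theta(K^{1/4}\sqrt T)$. The rate that [2] proved on average against oblivious adversaries is thus the correct individual rate against adaptive ones.

For $\lambda=K$, every such graph has $\gamma_m=\lceil K/M\rceil$. On a line of at least $K$ agents and at long horizons, an adaptive adversary is therefore stronger than an oblivious one by a factor $\tilde\Theta(K^{1/4})$. For a single agent, the two differ by at most a logarithmic factor [12].

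### B. Slow links and expanders

On the complete graph with $M\ge K$ and edge delay $d\le K$, the adaptive minimax regret is $\tilde\Theta(\sqrt{dT})$ for $T\ge d$. At long horizons, the factor $\sqrt d$ disappears once $\lambda\ge d$. Corollary 1 also covers unequal delays. In the model with relayed messages, it answers the two questions from [4] recalled in Section I, up to $O(\sqrt{\ln K})$.

On an expander with $M\ge K$ and $\lambda=1$, both $\gamma_m(K)$ and $\gamma_m(\lceil\sqrt K\rceil)$ have order $\ln K$. Theorem 2 with $k=\lceil\sqrt K\rceil$ then matches Theorem 1 up to a constant, and the minimax regret is $\Theta(\min\{T,\sqrt T\ln K\})$. So the factor $\sqrt{\ln K}$ in Theorem 1 cannot be removed in general.

## V. Conclusion

Against an adversary that reacts to the agents, individual regret is governed by one local quantity. This is the smallest $\gamma$ for which $K/\gamma$ agents can be heard within $\gamma$ of the adversary's reaction times. Pooling samples in cliques at several scales attains regret $\tilde O(\sqrt{\gamma T})$ for all agents together, and an adversary that refreshes observed losses shows that this is nearly optimal.

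Three questions remain. A factor $\sqrt{\ln K}$ separates the bounds on slowly growing graphs such as the line. For large lags, the bounds need not match when $T<\gamma_m\lambda^2\ln^3K$. Finally, the algorithm needs the graph and a lower bound on the lag. The choice $\lambda=1$ is always valid, but we do not know how to benefit from a larger lag that is unknown.
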